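# Near-Parametric Estimation in Nonlinear Panels with Low-Rank Confounding of Any Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the slope $\beta$ in the model $\mathbb E[Y_{it}\mid X_{it}]=F(\beta^\top X_{it}+\Gamma_{it})$. Here $F$ is an analytic link such as logit or probit, and $\Gamma$ is an unknown $N\times T$ low-rank matrix whose factors also drive the covariates. Existing estimators reach the parametric rate $(NT)^{-1/2}$ when all factors are strong and $T$ is polynomially large in $N$. We show that neither requirement is needed. For every fixed rank, our estimator attains this rate up to a polylogarithmic factor as soon as $T\ge\mathrm{polylog}(N)$. It needs no eigenvalue gap, no incoherence and no lower bound on factor strength. We also prove that $T\ge(\log N)^{1/2-o(1)}$ is necessary in general. The estimator builds independent synthetic replicates of a cell from disjoint sets of columns and inserts them into a corrected Taylor series.

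## 1 Introduction

Many data sets record the responses of $N$ users to $T$ items or periods, together with covariates such as a price or a treatment. Unobserved preferences affect both the covariates and the responses, and a standard remedy is to include a low-rank matrix in a generalized linear model. This is one-bit matrix estimation with covariates, known in econometrics as a nonlinear panel with interactive fixed effects.

Two obstacles limit how well the slope can be estimated. The first is the incidental parameter problem (Neyman and Scott, 1948). Each user's latent vector is informed by only $T$ observations, and a nonlinear link turns its estimation error into a bias of order $1/T$. When $N\gg T$, this bias dominates the sampling error $(NT)^{-1/2}$. The second is the presence of weak factors, which are too small to be estimated but large enough to confound. Available bias corrections expand around consistently estimated factors, so they do not cover this case. This leaves a basic question open:

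*What is the minimax rate for the slope when the factors have arbitrary strength, and how long must the panel be for that rate to be parametric?*

In this paper, we answer the question up to logarithmic factors, for independent cells and covariates that follow a nonparametric factor model. With $r$ factors, we achieve the error
$$\frac{(C\log N)^{4r+4}}{\sqrt{NT}}\qquad\text{whenever}\qquad N\ge T\ge(C\log N)^{3r+3}.$$
Conversely, the minimax error is at least of order $(NT)^{-1/2}$. For the complementary log-log link it is also at least $\exp(-CT^2\log(2T))$, however large $N$ is. The critical length of the panel is therefore polylogarithmic in $N$.

**Notation.** For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(A)$ for the $j$-th singular value. The principal submatrix on $S$ is $A_S$. Setting the diagonal to zero gives $\mathrm{off}(A)$, and $\|\mathrm{off}(A)\|\le2\|A\|$. The leverage of coordinate $t$ in a subspace $\mathcal U$ is $\|P_{\mathcal U}e_t\|^2$, where $P_{\mathcal U}$ is the orthogonal projection. Throughout, $T\le N$ and $\ell=\log N$. The positive constants $c,C$ may change from line to line and never depend on $N$, $T$ or the rank.

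## 2 Related Work

For additive fixed effects, the leading incidental parameter bias can be removed analytically or by the jackknife (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016). Higher-order corrections were developed by Dhaene and Jochmans (2015), Dhaene and Weidner (2023), and Bonhomme, Jochmans and Weidner (2024). Chamberlain (2010) showed that with two periods and bounded covariates, identification can fail outside the logit model. These works do not treat unknown interactive factors of arbitrary strength.

The closest work falls into two groups. The first treats nonlinear links with strong factors. Chen, Fernández-Val and Weidner (2021) obtain asymptotic normality and a bias correction when $N$ and $T$ are proportional, and Zeleneev and Zhang (2025) make this estimator tractable. Boneva and Linton (2017) use averages of the covariates as proxies for the factors, under a rank condition. Nuclear norm methods dispense with strong factors, but their known rates for the slope are no faster than $\min(N,T)^{-1/2}$ (Moon and Weidner, 2018).

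The second group treats weak factors in the linear model. Zhu (2019) derives minimax results under homoskedastic independent errors. Armstrong, Weidner and Zeleneev (2022) allow general errors and covariates, and reach the parametric rate when $N$ and $T$ grow proportionally. Unlike them, we place a factor structure on the covariates, as Boneva and Linton (2017) and Abadie, Agarwal, Dwivedi and Shah (2024) do. To our knowledge, no near-parametric rate was known for a nonlinear link with factors of arbitrary strength, even when $N=T$.

Several of our tools have precedents. Iterated rank projection is due to Jain, Meka and Dhillon (2010). Zhang, Cai and Wu (2022) use it to impute the diagonal of a Gram matrix under incoherence, and we add a pruning step that removes this assumption. Deleting points of high leverage follows Dunagan and Vempala (2004). Writing one column as a combination of others is the idea of synthetic control (Abadie, Diamond and Hainmueller, 2010). Taylor series estimated from independent subsamples appear in Koltchinskii and Li (2023), and are related to higher-order influence functions (Robins et al., 2008). The approximate low rank of analytic latent variable models was shown by Xu (2018) and by Udell and Townsend (2019).

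## 3 Estimation under Low-Rank Confounding

### 3.1 General Problem Setup

We observe independent cells $(X_{it},Y_{it})\in[-1,1]^p\times[0,1]$, for $i\in[N]$ and $t\in[T]$, with
$$\mathbb E[Y_{it}\mid X_{it}]=F(\beta^\top X_{it}+\Gamma_{it}),\qquad \Gamma_{it}=u_i^\top v_t. \tag{3.1}$$
The law of $X_{it}$ depends on the unit $i$ and on an index $\Pi_{it}=\Lambda_iv_t\in[-1,1]^J$. The vectors $u_i,v_t\in\mathbb R^r$ and the matrices $\Lambda_i$ are deterministic and unknown. The link $F$ and the bound $r$ on the number of factors are known.

If one cell could be sampled repeatedly, an ordinary regression within that cell would reveal $\beta$. This leads to the following **generic model**. We observe independent elements $W_{it}$ of a real separable Hilbert space $\mathcal H$, with $\|W_{it}\|\le1$ and means $m_{it}$. All the means lie in a known closed convex subset $\mathcal D$ of the unit ball. For a known function $\Phi:\mathcal D\to\mathbb R$,
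$$\Phi(m_{it})=\theta\quad\text{for all }i,t. \tag{3.2}$$
The goal is to estimate $\theta$.

### 3.2 Illustrative Examples

#### 3.2.1 Confounded Binary Treatment

Let $X_{it}$ and $Y_{it}$ be binary, with $\mathbb P(X_{it}=1)=F_i(\Pi_{it})$ for unknown analytic functions $F_i$ bounded away from $0$ and $1$. When $F$ is logistic, $\beta$ is the log odds ratio of the treatment.

#### 3.2.2 Continuous Covariates

Let $X_{it}=(\Pi_{it}+\xi_{it})/2$. The disturbances $\xi_{it}\in[-1,1]^p$ have an unknown nondegenerate law, which may differ arbitrarily between units. Since (3.1) restricts only a conditional mean, the responses may be binary or fractional, with any heteroskedasticity.

## 4 The Proposed Algorithm

We describe the estimator in the generic model. It takes an integer $R\ge1$, which bounds the approximate rank of the means. It also uses the Taylor forms $D_l(z)$ of $\Phi$ and a radius $\rho$, both specified in Section 5. For a large absolute constant $C_0$, set
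$$\eta=C_0R\ell\sqrt{T/N},\qquad \tau=8R\ell,\qquad k=\lceil\log_2N\rceil,\qquad \omega=\frac1{40R(k+2)}.$$
Assign each row to $I_1$ or $I_2$ by a fair coin, and form the $T\times T$ matrix
$$\widehat G_{st}=\frac1N\sum_{i\in I_1}\langle W_{is},W_{it}\rangle.$$
Its diagonal is contaminated by unknown noise variances. Algorithm 1 fits a low-rank matrix to the other entries, and discards columns that obstruct the fit or have high leverage.

---

**Algorithm 1** Pruned Rank Projection

1. Set $S=[T]$, $L=0$ and $\varepsilon=T$.
2. While $\varepsilon>32\eta$:
   - (a) Let $K$ have the off-diagonal entries of $\widehat G_S$, and the diagonal entries of $L$ clipped to $[0,1]$.
   - (b) While $\sigma_{R+1}(K_S)>\varepsilon/4$, let $\mathcal U$ be spanned by $R+1$ eigenvectors of $K_S$ with eigenvalues of largest modulus. Delete from $S$ every coordinate whose leverage in $\mathcal U$ is at least $1/(256R)$. Abort if there is none.
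   - (c) Let $L$ be the best rank-$R$ approximation of $K_S$, and halve $\varepsilon$.
3. Write $L=U\Lambda U^\top$, and let $\phi_t\in\mathbb R^R$ be the rows of $U|\Lambda|^{1/2}$. For $S'\subseteq S$, put $\Sigma(S')=\sum_{t\in S'}\phi_t\phi_t^\top$.
4. While some $t\in S$ has $\phi_t^\top(\Sigma(S)+\eta I)^{-1}\phi_t>\tau/T$, delete one such $t$.
5. Output $S$ and $(\phi_t)_{t\in S}$.

---

Algorithm 2 works on the other rows. For each target cell it builds $k+1$ replicates, which are independent because they use disjoint columns.

---

**Algorithm 2** Estimation from Synthetic Replicates

1. Independently place each $t\in S$ in at most one of the sets $\mathcal A,\mathcal B_0,\dots,\mathcal B_k$, choosing each set with probability $\omega$.
2. Put $H_j=\Sigma(\mathcal B_j)+\omega\eta I$, and $w^j_{ts}=\phi_t^\top H_j^{-1}\phi_s$ for $t\in\mathcal A$ and $s\in\mathcal B_j$.
3. For each $(i,t)\in I_2\times\mathcal A$, form $Z_j=\sum_{s\in\mathcal B_j}w^j_{ts}W_{is}$. Let $z$ be the projection of $Z_0$ onto $\mathcal D$, and put $d=W_{it}-z$. For $j\ge1$, let $d_j$ be the projection of $Z_j-z$ onto the centered ball of radius $\rho/2$. Compute
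$$\Psi_{it}=\sum_{l=0}^k\Big(D_l(z)[d_1,\dots,d_l]+\sum_{j=1}^lD_l(z)[d_1,\dots,d_{j-1},d-d_j,d_{j+1},\dots,d_l]\Big).$$
4. Output the average of $\Psi_{it}$ over $I_2\times\mathcal A$.

---

The estimate $\widehat\theta$ is the median of $\lceil C_0\ell\rceil$ runs of Algorithm 2, each with a fresh assignment in Step 1. An abort or an empty average returns zero.

The first term in $\Psi_{it}$ estimates a Taylor series without ever multiplying a noise variable by itself. The second term uses the real observation to cancel the first-order effect of imperfect weights.

## 5 Main Theory

We impose two conditions on the generic model. The first says that the rows of the mean array nearly share a subspace of small dimension.

**Condition 5.1** (Approximate Low Rank). There are a subspace $\mathcal V\subseteq\mathbb R^T$ of dimension at most $R$ and elements $m^0_{it}\in\mathcal H$ such that $\|m_{it}^0-m_{it}\|\le1/N$, and $\sum_ta_tm^0_{it}=0$ for all $i$ and all $a\perp\mathcal V$.

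The second is a quantitative form of analyticity.

**Condition 5.2** (Analytic Functional). There are constants $B\ge1$ and $\rho\in(0,1]$, and $l$-linear forms $D_l(z)$ for $l\ge0$, such that for all $z,z'\in\mathcal D$,
$$\|D_l(z)\|\le B\rho^{-l},\qquad\|D_l(z)-D_l(z')\|\le B\rho^{-l}\|z-z'\|.$$
Moreover, $\Phi(m)=\sum_{l\ge0}D_l(z)[m-z,\dots,m-z]$ whenever $m,z\in\mathcal D$ and $\|m-z\|\le\rho/2$.

### 5.1 Results for the Generic Model

**Theorem 5.3.** Suppose that (3.2) and Conditions 5.1 and 5.2 hold. There is $C=C(B,\rho)$ such that, if $N\ge T\ge C(R\log N)^3$ and $N\ge3$, then with probability at least $1-1/N$,
$$|\widehat\theta-\theta|\le\frac{C(R\log N)^4}{\sqrt{NT}}.$$

**Remark 5.4.** The theorem makes no assumption on the singular values or singular vectors of the mean array. In particular, $\mathcal V$ need not be estimable. A direction that Algorithm 1 misses either carries little energy or is confined to a few columns, which a typical run of Algorithm 2 avoids.

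### 5.2 Results for Nonlinear Panels

Fix constants $\alpha\ge1$ and $0<c_0\le1/4$, known to the estimator.

**Condition 5.5** (Link and Bounds). The link $F$ is a real analytic distribution function with $F'>0$. For all $i,t$, we have $\|\beta\|_\infty\le\alpha$, $|\Gamma_{it}|\le\alpha$ and $\mathrm{Cov}(X_{it})\succeq c_0I$.

**Condition 5.6** (Covariates). We have $X_{it}=h_i(\xi_{it},\Pi_{it})$, where $\xi_{it}$ has density $q_i(\cdot,\Pi_{it})$ with respect to a probability measure $\nu_i$. The functions $h_i(\xi,\zeta)$ and $q_i(\xi,\zeta)$ are measurable in $\xi$. As functions of $\zeta$, they are holomorphic and bounded by $\alpha$ on the complex $c_0$-neighborhood of $[-1,1]^J$. Also $h_i(\xi,\zeta)\in[-1,1]^p$ for $\zeta\in[-1,1]^J$.

The objects $h_i,q_i,\nu_i$ are unknown and may vary arbitrarily with $i$. Section 3.2.1 is the case $h_i(\xi,\zeta)=\xi$ with $\nu_i$ uniform on $\{0,1\}$. Section 3.2.2 is the case $q_i=1$ and $h_i(\xi,\zeta)=(\zeta+\xi)/2$.

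**Theorem 5.7** (Upper Bound). Consider model (3.1) under Conditions 5.5 and 5.6. There are $C=C(F,p,J,\alpha,c_0)$ and an estimator $\widehat\beta$ such that, if $N\ge T\ge(C\log N)^{3r+3}$ and $N\ge3$, then with probability at least $1-p/N$,
$$\|\widehat\beta-\beta\|_\infty\le\frac{(C\log N)^{4r+4}}{\sqrt{NT}}.$$

**Remark 5.8.** The theorem covers the logit, probit and complementary log-log links. Since the bound is uniform, it also gives a confidence interval that is valid at every factor strength. For fixed $r$, it allows $N$ to be as large as $\exp(T^c)$. In that regime the error is smaller than every fixed power of $1/T$.

**Theorem 5.9** (Lower Bounds). Let $p=1$ and $r\ge1$. In both parts, the supremum is over models satisfying Conditions 5.5 and 5.6.

(i) For every admissible $F$ there is $c>0$ such that every estimator has
$$\sup\ \mathbb P\big(|\widehat\beta-\beta|\ge c/\sqrt{NT}\big)\ge1/4.$$

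(ii) Let $F(x)=1-\exp(-e^x)$. There is an absolute constant $C$ such that, for all $N$ and $T$, every estimator has
$$\sup\ \mathbb P\big(|\widehat\beta-\beta|\ge e^{-CT^2\log(2T)}\big)\ge1/2.$$

**Remark 5.10.** Part (i) shows that Theorem 5.7 is minimax optimal up to logarithms for fixed $r$. By part (ii), any rate that is polynomial in $N$ requires $T^2\log(2T)\ge c\log N$ for this link. Both bounds already hold with a randomized binary treatment and one additive effect per unit.

## 6 Conclusions

We determined, up to logarithmic factors, the minimax rate for the slope in nonlinear panels with low-rank confounding of arbitrary strength. Polylogarithmically many observations per unit suffice for the parametric rate and are necessary in general. We have not determined the sharp powers of the logarithm, and we do not obtain a limit distribution. When the factors are strong and $N\asymp T$, existing results are more precise in both respects. Serial dependence and covariates with no factor structure remain open.

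## A Proofs of the Main Theory

In this appendix and Appendix C, we assume the hypotheses of Theorem 5.3 with a sufficiently large constant. In particular, $N$ is large and $R\le T$. Put $b=\omega T$. Then $b$ is of order $T/(R\ell)$, and $b\ge C\tau\ell$ with $C$ as large as needed.

The proof rests on three lemmas, proved in Appendix C. The first relates $\widehat G$ to a low-rank matrix that controls prediction errors on all rows.

**Lemma A.1.** With probability at least $1-N^{-2}$, we have $|I_2|\ge N/4$, and there are positive semidefinite matrices $G$ and $\Delta$, determined by the split and the data in $I_1$, such that
$$\mathrm{rank}(G)\le R,\qquad G_{tt}\le1,\qquad\|\mathrm{off}(\widehat G-G)\|\le\eta,\qquad\mathrm{tr}\,\Delta\le\eta,$$
and
$$\frac1N\sum_{i=1}^N\Big\|\sum_ta_tm_{it}^0\Big\|^2\le a^\top(8G+\Delta)a\quad\text{for all }a\in\mathbb R^T. \tag{A.1}$$

**Lemma A.2.** On the event of Lemma A.1, Algorithm 1 does not abort and returns $|S|\ge T/2$. Moreover, there is a set $\mathcal E$ with $|\mathcal E|\le2R$ and $\|(G-L)_{S\setminus\mathcal E}\|_*\le132R\eta$.

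Let $\delta^j_{it}=\sum_{s\in\mathcal B_j}w^j_{ts}m_{is}-m_{it}$ be the bias of the $j$-th replicate.

**Lemma A.3.** On the event of Lemma A.1, the assignment in Algorithm 2 has the following properties with probability at least $0.9$. All $k+2$ sets have sizes in $[b/4,2b]$, and for all $j,t,s$,
$$|w^j_{ts}|\le\frac{2\tau}b,\qquad\sum_{s}(w^j_{ts})^2\le\frac{2\tau}b, \tag{A.2}$$
$$\frac1{|I_2||\mathcal A|}\sum_{i\in I_2,\,t\in\mathcal A}\|\delta_{it}^j\|^2\le\frac{CR^4\ell^3}{\sqrt{NT}}. \tag{A.3}$$

*Proof of Theorem 5.3.* Condition on the split, the data in $I_1$, and an assignment for which the conclusions of the three lemmas hold. The cells in the rows $I_2$ remain independent, with their original laws.

**Regularity of the statistic.** We have $\|d_j\|\le\rho/2$ and $\|d-d_j\|\le3$. By Condition 5.2, the $l$-th term of $\Psi_{it}$ is at most $C(l+1)2^{-l}$ in absolute value. If each of $z,d,d_1,\dots,d_k$ moves by at most $h$, this term changes by at most $C(l+1)^22^{-l}h$. Projections onto convex sets are nonexpansive. Hence $|\Psi_{it}|\le C$, and $\Psi_{it}$ is $C$-Lipschitz in each of $W_{it},Z_0,\dots,Z_k$.

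**Bias.** We claim that every cell satisfies
$$|\mathbb E\Psi_{it}-\theta|\le C\sum_{j=0}^k\|\delta^j_{it}\|^2+\frac CN. \tag{A.4}$$
Since $|\theta|\le B$, this is immediate if some $\|\delta^j_{it}\|$ exceeds $\rho/8$. Assume that none does. By (A.2) and Lemma D.2,
$$\mathbb P\big(\|Z_j-m_{it}\|>\rho/4\big)\le\mathbb P\big(\|Z_j-\mathbb EZ_j\|>\rho/8\big)\le2e^{-cb/\tau}\le N^{-2}. \tag{A.5}$$

Condition further on a value of $Z_0$ with $\|Z_0-m_{it}\|\le\rho/4$. The other values contribute at most $CN^{-2}$ to the bias. Put $x=m_{it}-z$ and $x_j=\mathbb E[d_j\mid Z_0]$. Then $\|x\|\le\rho/4$ because $m_{it}\in\mathcal D$, and $\|x_j\|\le\rho/2$.

By (A.5), $d_j=Z_j-z$ except with probability $N^{-2}$. In every case,
$$\|Z_j-z-d_j\|\le1+\sum_s|w^j_{ts}|\le1+2\sqrt\tau\le N.$$
It follows that
$$\|x_j-x\|\le\|\delta^j_{it}\|+1/N. \tag{A.6}$$

For $s\in[0,1]$, define
$$f_l(s)=D_l(z)[x_1+s(x-x_1),\dots,x_l+s(x-x_l)].$$
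Given $Z_0$, the variables $d,d_1,\dots,d_k$ are independent, and $d$ has mean $x$. Multilinearity therefore gives
$$\mathbb E[\Psi_{it}\mid Z_0]=\sum_{l=0}^k\big(f_l(0)+f_l'(0)\big).$$
Every argument of $D_l(z)$ in $f_l(s)$ has norm at most $\rho/2$. By Taylor's theorem,
$$|f_l(1)-f_l(0)-f_l'(0)|\le B\rho^{-l}(\rho/2)^{l-2}\sum_{j<j'\le l}\|x-x_j\|\|x-x_{j'}\|\le Cl2^{-l}\sum_{j=1}^k\|x-x_j\|^2.$$
Condition 5.2 and (3.2) give $|\sum_{l\le k}f_l(1)-\theta|\le B2^{-k}\le B/N$. Summing over $l$ and using (A.6) proves (A.4). By (A.3) and $T\le N$, the output of this run has bias at most $CR^4\ell^4/\sqrt{NT}$.

**Fluctuation.** The output depends on at most $2Nb(k+2)$ independent cells. Changing a cell in a column of $\mathcal A$ moves it by at most $C/(Nb)$. Changing a cell in a column of $\mathcal B_j$ affects one row only, where each $Z_j$ moves by at most $4\tau/b$. It therefore moves the output by at most $C\tau/(Nb)$. By McDiarmid's bounded differences inequality, with probability at least $1-N^{-3}$ the output differs from its mean by at most
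$$C\tau\sqrt{\frac{k\ell}{Nb}}\le\frac{CR^{3/2}\ell^{5/2}}{\sqrt{NT}}.$$

**The median.** The assignments are independent given the output of Algorithm 1. By Hoeffding's inequality, at least two thirds of them have the properties in Lemma A.3, except with probability $N^{-2}$. A union bound shows that all these runs have the claimed accuracy, and then so does the median. The total failure probability is at most $2N^{-2}+\lceil C_0\ell\rceil N^{-3}\le1/N$. $\square$

## B Proofs for Nonlinear Panels

### B.1 Proof of Theorem 5.7

We construct $W_{it}$, $\mathcal D$ and $\Phi$, and then verify Conditions 5.1 and 5.2.

**Regression within a cell.** Choose $a\in(0,1/2)$ so that $F(x)\in[a,1-a]$ for $|x|\le(p+1)\alpha$. Let $\mathcal P$ be the set of laws on $[-1,1]^p\times[0,1]$ with $\mathrm{Cov}(X)\succeq c_0I$ and $\mathbb E[Y\mid X]\in[a,1-a]$. It contains the law of every cell.

The covariance is a concave, weakly continuous function of the law. The second constraint says that $Y-a$ and $1-a-Y$ have nonnegative integrals against every nonnegative continuous function of $X$. Hence $\mathcal P$ is convex and weakly compact.

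Write $\tilde X=(X,1)$, so that $\mathbb E\tilde X\tilde X^\top\succeq cI$ on $\mathcal P$. For $P\in\mathcal P$ and $\vartheta\in\mathbb R^{p+1}$, consider the strictly convex risk
$$\mathcal L_P(\vartheta)=\mathbb E_P\Big[\int_0^{\vartheta^\top\tilde X}F(x)\,dx-Y\vartheta^\top\tilde X\Big].$$
Since $F$ has limits $0$ and $1$,
$$\mathcal L_P(\vartheta)\ge\frac a2\,\mathbb E|\vartheta^\top\tilde X|-C\ge c\|\vartheta\|-C.$$
The last step uses $|\vartheta^\top\tilde X|\ge(\vartheta^\top\tilde X)^2/(\|\vartheta\|\sqrt{p+1})$. Also $\mathcal L_P(0)=0$. So there is a unique minimizer, of norm at most a constant $C_1$. It is the unique real zero of
$$\nabla\mathcal L_P(\vartheta)=\mathbb E_P\big[\tilde X\big(F(\vartheta^\top\tilde X)-Y\big)\big].$$
By (3.1), the minimizer for cell $(i,t)$ is $(\beta,\Gamma_{it})$.

**Features.** We use the notation of Lemma D.3. Since $F$ is real analytic, we can choose $\varrho>1$ and a complex neighborhood $\Omega$ of the real ball $\{\|\vartheta\|\le C_1\}$ such that $\tilde xF(\vartheta^\top\tilde x)$ is holomorphic and bounded for $(\vartheta,x)\in\Omega\times E_{\varrho^2}^p$. Its Chebyshev coefficients in $x$ are holomorphic in $\vartheta$ and have norm at most $C\varrho^{-2|\mathbf n|}$. Define
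$$\chi(x)=\big(\varrho^{-|\mathbf n|}\mathcal T_{\mathbf n}(x)\big)_{\mathbf n\in\mathbb N^p},\qquad W(x,y)=c_1\big(\chi(x),y\tilde x\big).$$
The sequence $\chi(x)$ is square summable, and we choose $c_1$ so that $\|W\|\le1$. Put $W_{it}=W(X_{it},Y_{it})$ and $\mathcal D=\{\mathbb E_PW:P\in\mathcal P\}$. The set $\mathcal D$ is compact and convex.

The coefficient bound shows that
$$\nabla\mathcal L_P(\vartheta)=\mathcal S(\vartheta)\,\mathbb E_PW,$$
where $\mathcal S$ is a bounded holomorphic map from $\Omega$ to the linear operators $\mathcal H_{\mathbb C}\to\mathbb C^{p+1}$. In particular, the minimizer is a function $\vartheta(m)$ of $m=\mathbb E_PW$. Let $\Phi(m)$ be one of its first $p$ coordinates. Then (3.2) holds, with $\theta$ the corresponding coordinate of $\beta$.

**Condition 5.2.** Fix $z\in\mathcal D$. The Jacobian of $\vartheta\mapsto\mathcal S(\vartheta)z$ at $\vartheta(z)$ is
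$$Q_z=\mathbb E\big[F'(\vartheta(z)^\top\tilde X)\tilde X\tilde X^\top\big]\succeq cI.$$
For complex $m$ near $z$, consider the map $\vartheta\mapsto\vartheta-Q_z^{-1}\mathcal S(\vartheta)m$. By Cauchy's estimates, its derivative has norm at most $C(\|\vartheta-\vartheta(z)\|+\|m-z\|)$. It moves the point $\vartheta(z)$ by at most $C\|m-z\|$.

Hence there are $c_2,c_3\in(0,1)$, independent of $z$, such that for $\|m-z\|<c_3$ this map is a $\frac12$-contraction of the complex ball of radius $c_2$ about $\vartheta(z)$. Its fixed point $\vartheta_z(m)$ is bounded. It is also holomorphic in $m$, being a uniform limit of holomorphic iterates. For $m\in\mathcal D$ the iterates started at $\vartheta(z)$ are real, so $\vartheta_z(m)=\vartheta(m)$. By uniqueness of the fixed point, $\vartheta_z$ and $\vartheta_{z'}$ agree near $z'$ whenever $z'\in\mathcal D$ and $\|z-z'\|<c_3$.

Let $D_l(z)$ be the $l$-th Taylor form at $z$ of the chosen coordinate of $\vartheta_z$. By Lemma D.4, the $l$-th Taylor form of this function has norm at most $C(2e/c_3)^l$ at every point within $c_3/2$ of $z$. One more Cauchy estimate gives the required Lipschitz bound when $\|z-z'\|\le c_3/4$. For more distant pairs, it follows from the norm bound. Thus Condition 5.2 holds with $\rho=c_3/(2e)$ and a constant $B$.

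**Condition 5.1.** Since $W(x,y)$ is affine in $y$, we have $m_{it}=g_i(\Gamma_{it},\Pi_{it})$, where
$$g_i(\gamma,\zeta)=\int q_i(\xi,\zeta)\,W\Big(h_i(\xi,\zeta),F\big(\beta^\top h_i(\xi,\zeta)+\gamma\big)\Big)\,d\nu_i(\xi).$$
The map $\chi$ is bounded and holomorphic on $E^p_{\sqrt\varrho}$. The maps $h_i(\xi,\cdot)$ are uniformly Lipschitz near $[-1,1]^J$, by Cauchy's estimates. Hence all the $g_i$ are holomorphic and uniformly bounded on one fixed complex neighborhood of $[-\alpha,\alpha]\times[-1,1]^J$.

By Lemma D.3, each $g_i$ is within $1/N$ on this box of an $\mathcal H$-valued polynomial of total degree at most $n_0=\lceil C\ell\rceil$. Let $m^0_{it}$ be the value of that polynomial at $(u_i^\top v_t,\Lambda_iv_t)$. For each $i$, this is a polynomial of degree at most $n_0$ in $v_t$. Let $\mathcal V$ be spanned by the vectors $(v_t^{\mathbf n})_{t\in[T]}$ over all monomials with $|\mathbf n|\le n_0$. Then Condition 5.1 holds with $R=(n_0+1)^r$.

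Finally, $R\ell\le(C\ell)^{r+1}$. Applying Theorem 5.3 to each of the $p$ coordinates completes the proof. $\square$

### B.2 Proof of Theorem 5.9

Let the $X_{it}$ be independent and uniform on $\{0,1\}$, and let the $Y_{it}$ be binary.

For (i), take $\Gamma=0$ and compare the slopes $0$ and $2c/\sqrt{NT}$. The Kullback–Leibler divergence between the two samples is $O(c^2)$. For small $c$, their total variation distance is at most $1/2$, and the claim follows from the two-point method.

For (ii), take $\Gamma_{it}=\log s_i$ with $s_i\in[1,2]$, and write $\kappa=e^\beta$. Then
$$\mathbb P(Y_{it}=0\mid X_{it})=\exp(-\kappa^{X_{it}}s_i).$$
Put $n=(T+1)^2$, and draw the $s_i$ independently from a prior $\pi$ on the grid $\{1+j/n:0\le j<n\}$. Given the covariates, the law of a row is determined by the probabilities that its responses vanish on given subsets. These probabilities are entries of $V_\kappa\pi$, where $V_\kappa$ is the $n\times n$ matrix
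$$(V_\kappa)_{(a,a'),j}=\exp\big(-(a+\kappa a')(1+j/n)\big),\qquad 0\le a,a'\le T.$$
Here $a$ and $a'$ count the untreated and treated cells in the subset.

Let $\kappa=\sqrt2$, and let $\pi$ be uniform. For integers $|a|,|a'|\le T$, not both zero,
$$|a+\sqrt2a'|=\frac{|a^2-2a'^2|}{|a-\sqrt2a'|}\ge\frac1{3T}.$$
Suppose that $0<\kappa'-\kappa\le1/(6T^2)$. Then the $n$ exponents $\mu=a+\kappa'a'$ lie in $[0,3T]$ and are $1/(6T)$-separated.

Up to the row factors $e^{-\mu}$, the matrix $V_{\kappa'}$ is a Vandermonde matrix. Its nodes $e^{-\mu/n}$ lie in $[1/e,1]$ and are $1/(6eTn)$-separated. Expanding the Lagrange polynomials shows that every entry of $V_{\kappa'}^{-1}$ is at most $e^{3T}(12eTn)^n$ in absolute value. The entries of $V_\kappa-V_{\kappa'}$ are at most $2T(\kappa'-\kappa)$ in absolute value. Consequently,
$$\pi'=\pi+V_{\kappa'}^{-1}(V_\kappa-V_{\kappa'})\pi$$
is nonnegative when $\kappa'-\kappa=\exp(-CT^2\log(2T))$ with $C$ large. It satisfies $V_{\kappa'}\pi'=V_\kappa\pi$, and the row $(0,0)$ shows that it has total mass one.

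The pairs $(\kappa,\pi)$ and $(\kappa',\pi')$ therefore induce the same law on the whole sample. Their slopes differ by at least $(\kappa'-\kappa)/2$. Under one of the two priors, any estimator errs by at least $(\kappa'-\kappa)/4$ with probability at least $1/2$. The same then holds for some fixed $\Gamma$ in the support of that prior. $\square$

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

Hoeffding's inequality gives the bound on $|I_2|$. Condition on the split. View the arrays $(W_{it})$, $(m_{it})$ and $(m^0_{it})$, restricted to $I_1$, as operators $W,M,M^0:\mathbb R^T\to\mathcal H^{I_1}$. Let $P$ project onto the range of $M^0$, which has dimension at most $R$. Set
$$E=W-M,\qquad\tilde E=W-M^0,\qquad G=W^*PW/N.$$
Then $G\succeq0$, $\mathrm{rank}(G)\le R$ and $G_{tt}\le1$. Also
$$N(\widehat G-G)=\tilde E^*\tilde E-\tilde E^*P\tilde E.$$
Each probabilistic bound below fails with probability at most $N^{-3}$.

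Since $\|E\|_F\le2\sqrt{NT}$ and $\|\tilde E-E\|_F\le\sqrt{T/N}$, we have $\|\tilde E^*\tilde E-E^*E\|\le5T$. The matrix $E^*E$ is a sum of independent terms $E_i^*E_i$, one per row. Each has norm at most $4T$ and a diagonal expectation bounded by $I$, so $\mathbb E(E_i^*E_i)^2\preceq4TI$. Lemma D.1 gives
$$\|\mathrm{off}(E^*E)\|\le C\big(\sqrt{NT\ell}+T\ell\big).$$
For each vector $u$ in an orthonormal basis of the range of $P$, and each $t$, Hoeffding's inequality gives $|\langle u,Ee_t\rangle|\le C\sqrt\ell$. A union bound yields $\|P\tilde E\|_F^2\le CRT\ell$. Since $T\le\sqrt{NT}$, these estimates prove $\|\mathrm{off}(\widehat G-G)\|\le\eta$.

It remains to prove (A.1). For $i\in[N]$, let $A_i=(\langle m^0_{is},m^0_{it}\rangle)_{s,t}$. This matrix is positive semidefinite, has range in $\mathcal V$, and has norm at most $4T$. Put $Q=\sum_iA_i+C'T\ell P_{\mathcal V}$.

On $\mathcal V$, the matrices $Q^{-1/2}A_iQ^{-1/2}$ have norm at most $4/(C'\ell)$, and their sum is at most $I$. Multiply them by the random signs of the split. For $C'$ large, Lemma D.1 bounds the norm of the signed sum by $1/2$. Thus $\sum_{i\in I_1}A_i\succeq\frac12\sum_iA_i-\frac14Q$, that is,
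$$\sum_{i=1}^NA_i\preceq4(M^0)^*M^0+C'T\ell P_{\mathcal V}.$$
Since $M^0=PW-P\tilde E$, we also have $(M^0)^*M^0\preceq2NG+2\tilde E^*P\tilde E$. This proves (A.1) with
$$\Delta=\big(8\tilde E^*P\tilde E+C'T\ell P_{\mathcal V}\big)/N,$$
whose trace is at most $CRT\ell/N\le\eta$. $\square$

### C.2 Proof of Lemma A.2

We first show that the off-diagonal entries of a low-rank matrix control most of its diagonal.

**Lemma C.1.** Let $A$ be symmetric, with rank at most $n$ and $\|\mathrm{off}(A)\|\le\epsilon$, where $\epsilon>0$. After deleting at most $n$ indices, the remaining principal submatrix has nuclear norm at most $2n\epsilon$. For $0<\gamma\le1$, at most $3n/\gamma$ indices have $|A_{tt}|>\gamma\epsilon$.

*Proof.* Consider the principal submatrix on $\{t:|A_{tt}|>\epsilon\}$. Its diagonal part has smallest singular value greater than $\epsilon$, so the submatrix is invertible. There are therefore at most $n$ such indices. The complementary principal submatrix has norm at most $2\epsilon$, and hence nuclear norm at most $2n\epsilon$. This also bounds the sum of the absolute values of its diagonal entries, which gives the second claim. $\square$

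*Proof of Lemma A.2.* We show that Step 2 maintains
$$\mathrm{rank}(L)\le R,\qquad\|\mathrm{off}(\widehat G_S-L)\|\le\varepsilon. \tag{C.1}$$
This holds initially. Suppose that it holds at the start of a pass, where $\varepsilon>32\eta$. Then $G_S-L$ has rank at most $2R$ and off-diagonal norm at most $2\varepsilon$. By Lemma C.1, the set
$$\mathcal F=\{t\in S:|G_{tt}-L_{tt}|>\varepsilon/16\}$$
has at most $192R$ elements. Clipping cannot increase these errors, since $G_{tt}\in[0,1]$. Hence
$$K=G_S+\Xi+D,$$
where $D$ is diagonal and supported on $\mathcal F$, and $\|\Xi\|\le\eta+\varepsilon/16\le\varepsilon/8$. This decomposition passes to principal submatrices as $S$ shrinks.

Consider an iteration of Step 2(b). Since $\dim\mathcal U>\mathrm{rank}(G_S)$, there is a unit vector $u\in\mathcal U$ with $G_Su=0$. The vector $K_Su$ lies in $\mathcal U$ and has norm greater than $\varepsilon/4$. Outside $\mathcal F$, it agrees with $\Xi_Su$, whose norm is at most $\varepsilon/8$. So at least three quarters of its squared norm lies on $\mathcal F$.

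It follows that some index in $\mathcal F\cap S$ has leverage at least $3/(4\cdot192R)=1/(256R)$, and this index is deleted. The algorithm therefore does not abort, and Step 2(b) ends within $192R$ iterations. The leverages sum to $R+1$, so each iteration deletes at most $256R(R+1)$ indices. Afterwards $\|K_S-L\|\le\varepsilon/4$, which restores (C.1) with $\varepsilon/2$.

Since $T/\eta\le N$, there are at most $C\ell$ passes. Together they delete at most $CR^3\ell\le T/4$ indices. At the end, $\|\mathrm{off}(G_S-L)\|\le33\eta$. Lemma C.1 with $n=2R$ then supplies $\mathcal E$, and its bound survives further deletions.

Finally, the entries of $K$ are bounded by one, so $\|\Sigma(S)\|=\|L\|\le T$ at the start of Step 4. The nonnegative quantity $\log\det(I+\Sigma(S)/\eta)$ is then at most $2R\ell$. By the matrix determinant lemma, each deletion decreases it by at least $\tau/T$. Step 4 thus deletes at most $T/4$ indices. $\square$

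### C.3 Proof of Lemma A.3

The probability that some index of $\mathcal E$ is placed in a set is at most $2R(k+2)\omega=1/20$. Each set has expected size in $[b/2,b]$, so its size lies in $[b/4,2b]$ except with probability $2e^{-cb}$.

Put $\psi_t=(\Sigma(S)+\eta I)^{-1/2}\phi_t$. Then $\|\psi_t\|^2\le\tau/T$ and $\sum_{t\in S}\psi_t\psi_t^\top\preceq I$. Lemma D.1 gives
$$\Big\|\sum_{t\in S}\big(\mathbb 1\{t\in\mathcal B_j\}-\omega\big)\psi_t\psi_t^\top\Big\|\le\frac\omega2,$$
except with probability $2Re^{-cb/\tau}$. Since $b\ge C\tau\ell$, all these events hold together with probability at least $0.9$. Assume that they do.

Then $H_j\succeq\frac\omega2(\Sigma(S)+\eta I)$, so $\phi_t^\top H_j^{-1}\phi_t\le2\tau/b$ for every $t\in S$. The Cauchy–Schwarz inequality gives the first part of (A.2). The second part follows from
$$\sum_s(w^j_{ts})^2=\phi_t^\top H_j^{-1}\Sigma(\mathcal B_j)H_j^{-1}\phi_t\le\phi_t^\top H_j^{-1}\phi_t.$$

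Fix $j$, and let $A$ be the matrix with columns $a_t=e_t-\sum_sw^j_{ts}e_s$, for $t\in\mathcal A$. These columns are supported on $S\setminus\mathcal E$. Since $\mathcal A$ and $\mathcal B_j$ are disjoint, (A.2) gives $\|A\|^2\le1+4\tau\le5\tau$. Next,
$$\phi_t-\sum_sw^j_{ts}\phi_s=\omega\eta H_j^{-1}\phi_t.$$
Using $L\preceq U|\Lambda|U^\top$ and $H_j\succeq\omega\eta I$, we obtain
$$a_t^\top La_t\le\|\omega\eta H_j^{-1}\phi_t\|^2\le2\omega\eta\tau/b.$$
Together with Lemmas A.1 and A.2, this gives
$$\mathrm{tr}\big(A^\top(8G+\Delta)A\big)\le32\omega\eta\tau+5\tau\big(8\cdot132R\eta+\eta\big)\le C\tau R\eta.$$

Now apply (A.1) to each $a_t$. Replacing $m^0$ by $m$ changes each residual by at most $\|a_t\|_1/N\le(1+2\sqrt\tau)/N$. Since $|I_2||\mathcal A|\ge Nb/16$, the left side of (A.3) is at most
$$\frac{C\tau R\eta}b+\frac{C\tau}{N^2}\le\frac{CR^4\ell^3}{\sqrt{NT}}.\qquad\square$$

## D Other Auxiliary Lemmas

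**Lemma D.1** (Tropp, 2012). Let $A_i$ be independent, centered, symmetric $n\times n$ matrices with $\|A_i\|\le M$ and $\|\sum_i\mathbb EA_i^2\|\le v$. Then
$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Mx/3}\Big).$$

**Lemma D.2** (Pinelis, 1994). Let $\xi_i$ be independent centered elements of a separable Hilbert space with $\|\xi_i\|\le c_i$. Then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

**Lemma D.3** (Bernstein; see Trefethen, 2013, applied in each variable). Let $E_\varrho$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Let $\mathcal T_{\mathbf n}$ be the product of Chebyshev polynomials with multi-index $\mathbf n\in\mathbb N^p$. Then $|\mathcal T_{\mathbf n}|\le\varrho^{|\mathbf n|}$ on $E_\varrho^p$. If a function with values in a Hilbert space is holomorphic and bounded by $M$ on $E^p_\varrho$, its Chebyshev coefficient of index $\mathbf n$ has norm at most $2^pM\varrho^{-|\mathbf n|}$.

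**Lemma D.4** (Cauchy's estimates and polarization; see Mujica, 1986). Let $f$ be holomorphic and bounded by $M$ on a ball of radius $c$ about $z$ in a complex Banach space. Then its Taylor series converges on that ball, and the $l$-linear form $f^{(l)}(z)/l!$ has norm at most $M(e/c)^l$.
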